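\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Rates for Data-driven Evolutions of Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
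\maketitle

\begin{abstract}
We study how accurately a time-dependent nonconvex energy on $\R^d$, and the dynamics it generates, can be recovered from $N$ quasi-static evolutions with random initial data. Almi, Fornasier, and Huber proved that a least squares estimator converges along subsequences, without a rate. For energies of class $W^{s+1,\infty}$, $s\ge1$, we show that its mean square error on the force is $O(N^{-\min\{1,2s/d\}})$ for every law of the data, and that this rate is minimax. Since jumps are not observed, even an exact fit of the force may generate the wrong evolutions. We introduce a corrected variational problem which keeps the rate for the force and whose simulated evolutions converge to the true ones. If the evolutions are determined by their initial data and the load has a density, they converge in probability at the optimal rate $N^{-s/d}$, with no stability or transversality condition. For viscous observations and $s>2$, under transversality conditions, we prove that plain least squares already reproduces the evolutions, however fast the viscosity vanishes.
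\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Quasi-static evolutions of critical points}

A system which relaxes quickly in a slowly changing energy landscape $E\colon[0,T]\times\R^d\to\R$, under an external load $u$, can be described by
\begin{equation}\label{e.flow}
\varepsilon\dot x(t)=-\nabla_xE(t,x(t))+u(t),\qquad \dot u(t)=f(u(t)),\qquad (x(0),u(0))=(x_0,u_0).
\end{equation}
The limits of its solutions as the viscosity $\varepsilon$ tends to zero are called \emph{evolutions of critical points}. They satisfy
\begin{equation}\label{e.eq}
\nabla_xE(t,x(t))=u(t)\qquad\text{for a.e. }t\in[0,T],
\end{equation}
and they may jump when $E$ is not convex. Zanini~\cite{Z} described these limits under transversality conditions. Agostiniani and Rossi~\cite{AR} proved compactness when the critical points are isolated, and Almi, Fornasier, and Huber~\cite{AFH} extended their result to~\eqref{e.flow}. The forward problem has since been studied in infinite dimensions and in metric spaces~\cite{ARS,AFKS}.

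\subsection{Learning the energy and predicting the dynamics}

In the inverse problem posed in~\cite{AFH}, one observes $N$ evolutions $x^i$ and their loads $u^i$, issued from independent random initial data. Following the approach of~\cite{BFHM}, one estimates $E$ by a minimizer $\hat E_N$ of
\begin{equation}\label{e.JN}
\J_N(F):=\frac1{NT}\sum_{i=1}^N\int_0^T|\nabla_xF(t,x^i(t))-u^i(t)|^2\di t
\end{equation}
over a set $V_N$ of competitors. In abridged form, the main result \cite[Theorem~4.11]{AFH} is the following.

\begin{theorem}[Almi, Fornasier, and Huber, 2019]\label{t.AFH}
Let $E$ satisfy the hypotheses of~\cite[Section~2]{AFH}, and let the observed evolutions be limits of solutions of~\eqref{e.flow}. Let the sets $V_N$ be asymptotically dense in a ball of $W^{2,\infty}$ containing $E$. After extraction of subsequences, first as $N\to\infty$ and then as an auxiliary tolerance vanishes, the minimizers converge to some $\hat E$ and the empirical distributions of $(t,x,u)$ converge to some $\eta$, with $\int|\nabla_x\hat E(t,x)-u|^2\di\eta=0$.
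\end{theorem}

This leaves two questions open. The first is the speed of convergence. The second is whether the evolutions simulated with $\hat E_N$ approach the true ones. The estimate in \cite[Corollary~4.14]{AFH} has a factor growing exponentially in $1/\varepsilon$, and the remark following it notes that convergence is not guaranteed. We know of no later work answering either question.

Rates are available in neighboring problems, such as the inference of interaction kernels~\cite{LZTM} and of vector fields from noisy trajectories~\cite{H,SS}, where there is no singular limit. For the force, the closest results concern noiseless regression. Kohler and Krzy\.zak~\cite{KK} give minimax bounds for the $L^1$ error with respect to the design measure. Bauer et al.~\cite{BDKKW} and Krieg and Sonnleitner~\cite{KS} treat arbitrary smoothness for designs with a density bounded below on a cube and for uniform designs on convex domains, respectively. Here the design is generated by the unknown dynamics, and its support may be irregular or disconnected.

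We answer both questions for energies in $W^{s+1,\infty}$, $s\ge1$. The setting of~\cite{AFH} is $s=1$.

\medskip
\noindent{\bf 1. The rate for the force.} Every minimizer of $\J_N$ has mean square error $O(N^{-\min\{1,2s/d\}})$, plus the approximation error of $V_N$, and the whole sequence of forces converges almost surely on the explored region (Theorem~\ref{t.force}). This follows from a sampling inequality for arbitrary measures, which has no logarithmic loss even when $2s=d$ (Theorem~\ref{t.samp}).

\noindent{\bf 2. The rate for data-driven evolutions.} Exact minimizers of $\J_N$ can produce wrong evolutions for all $N$ and all $\varepsilon$ (Proposition~\ref{p.fail}). We add to $\J_N$ a term which compares simulated and observed paths in law. The resulting energy keeps the rate for the force, and its evolutions converge. For loads with a density they converge at the rate $N^{-s/d}$ in probability (Theorem~\ref{t.main}). The true evolutions are only required to be determined by their initial data, as in Theorem~\ref{t.AFH}. They may have degenerate jumps or follow unstable equilibria. The key step is Proposition~\ref{p.rate}, which turns qualitative convergence into a rate without a Gronwall estimate for the state.

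\noindent{\bf 3. Viscous observations.} The computations in~\cite{AFH} use trajectories with $\varepsilon>0$. For such data, if $s>2$ and the true evolutions satisfy transversality conditions, no correction is needed. Every least squares minimizer reproduces the evolutions, with a rate, however fast $\varepsilon$ tends to zero with $N$ (Theorem~\ref{t.visc}).

\noindent{\bf 4. Optimality.} No method improves the rates in items 1 and 2 (Theorem~\ref{t.lower}). The bound for the force is uniform over the class of energies, whereas no uniform bound is possible for the evolutions (Proposition~\ref{p.nonunif}).

\medskip
\noindent{\bf Notation.} For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, $W^{s,\infty}$ is the H\"older space $C^{k,\alpha}$ with its usual norm. We set $\Gamma:=L^1([0,T];\R^d)$, and write $\Leb$ for the Lebesgue measure on $[0,T]\times\R^d$. The $1$-Wasserstein distance is $W_1$; on a bounded Polish space it metrizes narrow convergence. We write $A_N=\OP(\rho_N)$ if
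\[
\lim_{\lambda\to\infty}\limsup_{N\to\infty}\PP(|A_N|>\lambda\rho_N)=0.
\]
Estimators are measurable functions of the data. Probability spaces are complete, so that suprema of Borel functions over compact metric parameter sets are measurable. Constants $c,C>0$ may change from line to line.

\section{Random evolutions of critical points}

\subsection{Standing assumptions}

Fix $s\ge1$ and $M,R>0$. Our class of energies is
\[
X:=\Big\{F(t,x)=\tfrac12|x|^2+h(t,x):\ \|h\|_{W^{s+1,\infty}([0,T]\times\R^d)}\le M,\ \ h(t,x)=0\text{ for }|x|\ge R\Big\}.
\]
It is compact for the $C^1$ distance, with which we endow it, and also for the $C^3$ distance if $s>2$. We denote by $L$ a common Lipschitz constant of the maps $\nabla_xF$, $F\in X$. We always assume (A1)--(A3) below.
\begin{itemize}
\item[(A1)] $E\in X$, and $f$ is a known locally Lipschitz function with linear growth.
\item[(A2)] The \emph{input} $z$ of an experiment has a compactly supported law $\mu$, and one of two protocols is used:
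\[
\text{(P0)}\quad z=(x_0,u_0),\qquad\qquad\text{(P1)}\quad z=x_0\ \text{ and }\ u_0=\nabla_xE(0,x_0).
\]
\end{itemize}
For $F\in X$ and $\varepsilon\in(0,1]$, let $(x^F_\varepsilon(\cdot;z),u^F(\cdot;z))$ solve~\eqref{e.flow} with $F$ in place of $E$. Under (P1) this replacement is also made in the formula for $u_0$. We write $u:=u^E$, and denote by $\Pi^F_\varepsilon$ the law of $(z,x^F_\varepsilon(\cdot;z))$ on $\supp\mu\times\Gamma$.
\begin{itemize}
\item[(A3)] The observed pairs $(z^i,x^i)$, $i\ge1$, are independent, and their common law $\Pi$ is the narrow limit of $\Pi^E_\varepsilon$ along some sequence $\varepsilon\to0$. The loads $u^i:=u(\cdot;z^i)$ are observed as well.
\end{itemize}
Two further conditions are used only where they are stated.
\begin{itemize}
\item[(A4)] $\Pi$ is concentrated on the graph of a Borel map $z\mapsto x(\cdot;z)$.
\item[(A5)] The law of $u_0$ is absolutely continuous.
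\end{itemize}

\begin{remark}
The prescribed behavior for $|x|\ge R$ is only a normalization. Under the hypotheses of~\cite{AFH}, all trajectories remain in a fixed ball \cite[Proposition~2.6]{AFH}. By extension and cutoff outside that ball, the true energy and all competitors of~\cite{AFH} become elements of $X$ with $s=1$ and larger $M,R$. This changes neither the data nor $\J_N$. A limit $\Pi$ exists when the equilibria are isolated \cite[Theorem~3.6]{AFH}, and we make no other use of isolatedness. Finally, Theorem~\ref{t.AFH} assumes that the viscous solutions converge for the sampled inputs. Convergence for $\mu$-a.e.\ input implies both (A3) and (A4).
\end{remark}

\subsection{A priori estimates}

We recall the basic estimates of \cite[Proposition~2.6]{AFH} in a form that is uniform over $X$.

\begin{lemma}\label{l.apriori}
There is $C$, independent of $F\in X$, $\varepsilon\in(0,1]$, and $z\in\supp\mu$, such that $|x^F_\varepsilon|+|u^F|+|\dot u^F|\le C$ on $[0,T]$, and
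\begin{equation}\label{e.apriori}
\int_0^T|\nabla_xF(t,x^F_\varepsilon)-u^F|^2\di t\le C\varepsilon,\qquad \|u^F-u\|_\infty\le C|u^F(0)-u(0)|.
\end{equation}
Moreover, \eqref{e.eq} holds for $\Pi$-a.e.\ $(z,x)$.
\end{lemma}

\begin{proof}
The bounds on the loads follow from Gronwall's lemma for $\dot u=f(u)$. The norm $|x^F_\varepsilon|$ decreases whenever it exceeds $R$ and $\|u^F\|_\infty$, so it is bounded. The integral estimate follows from
\[
\frac{\mathrm d}{\mathrm dt}\big[F(t,x^F_\varepsilon)-u^F\cdot x^F_\varepsilon\big]=\partial_tF(t,x^F_\varepsilon)-\dot u^F\cdot x^F_\varepsilon-\frac1\varepsilon|\nabla_xF(t,x^F_\varepsilon)-u^F|^2 .
\]
All the measures $\Pi^F_\varepsilon$ and $\Pi$ are carried by the closed bounded set $\mathcal S:=\supp\mu\times\{x\in\Gamma:\|x\|_\infty\le C\}$. On $\mathcal S$ the functional $\int_0^T|\nabla_xE(t,x(t))-u(t;z)|^2\di t$ is bounded and continuous. Passing to the limit gives the last assertion.
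\end{proof}

Errors will be measured on a new experiment. Thus $\PP$ is the joint law of the observations, an independent pair $(z,x)\sim\Pi$, and an independent time $t$ uniform in $[0,T]$. Point values $x(t)$ are defined in a Borel way through Lebesgue averages. Let $\eta$ be the law of $(t,x(t),u(t))$ and $\bar\eta$ the law of $(t,x(t))$. With
\[
G_F:=\nabla_xF-\nabla_xE,
\]
equation~\eqref{e.eq} gives
\[
\J_\eta(F):=\int|\nabla_xF(t,x)-u|^2\di\eta=\int|G_F|^2\di\bar\eta=\EE\,\J_N(F).
\]

\section{A sampling inequality for arbitrary measures}

Let $\G$ be the set of functions $g\colon\R^d\to\R$ which vanish outside $[0,1)^d$ and satisfy $\|g\|_{W^{s,\infty}}\le1$.

\begin{theorem}\label{t.samp}
For every $q>0$ there is $C=C(d,s,q)$ with the following property. If $Y_1,\dots,Y_N$ are independent with an arbitrary common law $\nu$ on $\R^d$, then
\[
\EE\sup_{g\in\G}\Big(\int|g|^q\di\nu-\frac CN\sum_{i=1}^N|g(Y_i)|^q\Big)\le CN^{-\min\{1,qs/d\}}.
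\]
\end{theorem}

\begin{remark}
For functions vanishing on the sample, such bounds are known when $s=1$, from nearest neighbor distances~\cite{BD}, and when $\nu$ is uniform~\cite{KS}. Our proof uses three classical devices: leave-one-out counting~\cite{HLW}, Auerbach's bases of maximal volume, and medians over independent blocks~\cite{LM}. A telescoping sum over scales then avoids the logarithm that an entropy bound would give for $qs=d$.
\end{remark}

\subsection{Estimates on a single cube}

Let $D$ be the dimension of the space of polynomials of degree less than $s$. Let $\mathcal D_k$ be the family of half-open dyadic cubes of side $2^{-k}$ in $[0,1)^d$. By Taylor's formula there is $A\ge1$ such that, on each $Q\in\mathcal D_k$, each $g\in\G$ differs from such a polynomial by at most
\[
\gamma_k:=A2^{-ks}.
\]
Set $\Lambda:=2D+3$. For $Q\in\mathcal D_k$, $g\in\G$, and a finite family $B$ of points, define
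\begin{gather*}
S_Q(g):=\{y\in Q:|g(y)|>\Lambda\gamma_k\},\qquad n_Q(g):=\#\{i:Y_i\in Q,\ |g(Y_i)|>\gamma_k\},\\
U_Q(B):=\bigcup\{S_Q(g):g\in\G,\ |g|\le\gamma_k\text{ on }B\cap Q\}.
\end{gather*}

\begin{lemma}\label{l.cube}
There is an integer $m=m(d,s)\ge1$ such that the following holds for all $k\ge0$ and $Q\in\mathcal D_k$:
\begin{itemize}
\item[(a)] if $B$ consists of $n\ge0$ independent points with law $\nu$, then $\EE\,\nu(U_Q(B))\le D/(n+1)$;
\item[(b)] if $S_Q(g)\ne\emptyset$, then $|g|>\gamma_k$ on some cube $Q'\in\mathcal D_{k+m}$ contained in $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take any points $y_0,\dots,y_n$. Regard evaluation at each $y_i\in Q$ as a linear functional on polynomials of degree less than $s$. Among these functionals choose a basis of their span with maximal volume, indexed by a set $I$ with $\#I\le D$. By Cramer's rule, each of the others is a combination of the basis with coefficients in $[-1,1]$.

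Suppose that $j\notin I$, $y_j\in Q$, and $|g(y_i)|\le\gamma_k$ for $i\in I$. The Taylor polynomial $P$ of $g$ satisfies $|P(y_i)|\le2\gamma_k$ for $i\in I$. Hence $|g(y_j)|\le(2D+1)\gamma_k$. Consequently $y_j\in U_Q((y_i)_{i\ne j})$ for at most $D$ indices $j$. For independent points with law $\nu$ these $n+1$ events have the same probability, which proves (a).

(b) The Taylor polynomial satisfies $\max_{\overline Q}|P|>(\Lambda-1)\gamma_k\ge4\gamma_k$. By scaling and equivalence of norms, $|\nabla P|\le C2^k\max_{\overline Q}|P|$ on $Q$. For $m$ large, $|P|>2\gamma_k$ on a subcube in $\mathcal D_{k+m}$ whose closure contains a maximum point. On that subcube $|g|>\gamma_k$.
\end{proof}

With $Q'$ ranging over the $2^{md}$ subcubes of $Q$ in $\mathcal D_{k+m}$, set
\[
a_Q:=N\nu(Q),\qquad a_Q':=\min_{Q'}a_{Q'},\qquad Z_Q:=\sup_{g\in\G}\big(N\nu(S_Q(g))-128D\,n_Q(g)\big).
\]

\begin{lemma}\label{l.Z}
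There is $C=C(d,s)$ such that
\[
\EE Z_Q\le\frac{C\,a_Q}{(1+a_Q)(1+a_Q')}.
\]
\end{lemma}

\begin{proof}
Fix $n\ge0$ and put $r:=2n+6$. Take $r$ disjoint blocks $B_1,\dots,B_r$ of $\lfloor N/r\rfloor$ sample points each; they are empty if $r>N$. The variables $N\nu(U_Q(B_l))$ are independent, and their means are at most $Dr$ by Lemma~\ref{l.cube}(a). Let $\xi_n$ be the $(r/2)$-th largest of them. Markov's inequality and a union bound give
\[
\PP(\xi_n>\lambda Dr)\le2^r\lambda^{-r/2}.
\]
Since $r\ge6$, it follows that
\[
\EE(\xi_n-16Dr)_+^2\le(Dr)^2\int_{16}^\infty2\lambda\,(4/\lambda)^{r/2}\di\lambda\le512(Dr)^22^{-r}.
\]
Put $\zeta_n:=(\xi_n-128Dn)_+$. As $128n\ge16r$ for $n\ge1$, we obtain $(\EE\zeta_n^2)^{1/2}\le Ce^{-cn}$ for all $n\ge0$.

If $n_Q(g)=n$, then $S_Q(g)\subset U_Q(B_l)$ for at least $r-n\ge r/2$ blocks. Thus $N\nu(S_Q(g))\le\xi_n$. If moreover $S_Q(g)\neq\emptyset$, Lemma~\ref{l.cube}(b) gives $n\ge n_*$, where $n_*:=\min_{Q'}\#\{i:Y_i\in Q'\}$. Therefore
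\[
Z_Q\le\sum_{n\ge0}\zeta_n\mathbf 1_{\{n_*\le n\}}.
\]
A binomial variable $V$ satisfies
\begin{equation}\label{e.bin}
\EE e^{-V}\le e^{-\EE V/2},
\end{equation}
so $\PP(n_*\le n)\le2^{md}e^{n-a_Q'/2}$. Apply the Cauchy--Schwarz inequality to each term and split the sum at $n=a_Q'/4$. This yields $\EE Z_Q\le Ce^{-ca_Q'}\le C/(1+a_Q')$, which proves the lemma if $a_Q\ge1$. If $a_Q<1$, it suffices to use $Z_Q\le a_Q$ and $a_Q'<1$.
\end{proof}

\subsection{Summation over scales}

\begin{proof}[Proof of Theorem~\ref{t.samp}]
Since $|g|\le\Lambda\gamma_0$ and the levels $\gamma_k$ decrease geometrically,
\begin{equation}\label{e.layer}
|g|^q\le C\sum_{k\ge0}\gamma_k^q\mathbf 1_{\{|g|>\Lambda\gamma_k\}},\qquad\sum_{k\ge0}\gamma_k^q\mathbf 1_{\{|g|>\gamma_k\}}\le C|g|^q.
\end{equation}
By the definition of $Z_Q$, every $g\in\G$ thus satisfies
\begin{equation}\label{e.sum}
\int|g|^q\di\nu\le\frac CN\sum_{i=1}^N|g(Y_i)|^q+\frac CN\sum_{k\ge0}2^{-kqs}\sum_{Q\in\mathcal D_k}Z_Q .
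\end{equation}
Let $\psi(a):=a/(1+a)$ and $\Sigma_k:=2^{-kd}\sum_{Q\in\mathcal D_k}\psi(a_Q)$. The sequence $\Sigma_k$ is nonincreasing, and $0\le\Sigma_k\le\min\{1,N2^{-kd}\}$. Because $a_Q'\le a_Q/2$,
\[
\frac{a_Q}{(1+a_Q)(1+a_Q')}\le2\big(\psi(a_Q)-\psi(a_Q')\big)\le2\sum_{Q'}\big(\psi(a_Q)-\psi(a_{Q'})\big).
\]
Summing over $Q$ and using Lemma~\ref{l.Z}, we get $\sum_{Q\in\mathcal D_k}\EE Z_Q\le C2^{kd}(\Sigma_k-\Sigma_{k+m})$. The last term in~\eqref{e.sum} therefore has expectation at most
\[
\frac CN\sum_{k\ge0}2^{k(d-qs)}(\Sigma_k-\Sigma_{k+m}).
\]
If $qs\ge d$, the sum is at most $\sum_k(\Sigma_k-\Sigma_{k+m})\le m$. If $qs<d$, it is at most
\[
\sum_{k\ge0}2^{k(d-qs)}\min\{1,N2^{-kd}\}\le CN^{1-qs/d}.\qedhere
\]
\end{proof}

\section{Rates for learned energies and data-driven evolutions}

\subsection{The error of least squares}

We begin with the quantitative form of Theorem~\ref{t.AFH}.

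\begin{theorem}\label{t.force}
Let $V_N\subset X$ be nonempty deterministic sets, and let $\hat E_N$ be any minimizer of $\J_N$ on $V_N$. Then
\begin{equation}\label{e.oracle}
\EE\,\J_\eta(\hat E_N)\le C\inf_{V_N}\J_\eta+CM^2N^{-\min\{1,2s/d\}},
\end{equation}
where $C$ depends only on $d$, $s$, and $R$. If $\inf_{V_N}\J_\eta\to0$, then almost surely $\nabla_x\hat E_N\to\nabla_xE$ uniformly on $\supp\bar\eta$.
\end{theorem}

\begin{proof}
Fix a time $t$, and map $[-R,R]^d$ affinely onto the unit cube. After division by $CM$, every component of $G_F(t,\cdot)$ belongs to $\G$. The points $x^i(t)$ are independent and identically distributed. Apply Theorem~\ref{t.samp} to each component and average in time. By~\eqref{e.eq} and Jensen's inequality, for $0<q\le2$ we obtain
\begin{equation}\label{e.unif}
\EE\sup_{F\in X}\Big(\int|G_F|^q\di\bar\eta-C\J_N(F)^{q/2}\Big)\le CM^qN^{-\min\{1,qs/d\}}.
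\end{equation}
Minimality gives $\EE\,\J_N(\hat E_N)\le\inf_{V_N}\J_\eta$, so the case $q=2$ proves~\eqref{e.oracle}.

The functionals $\J_N$ and $\J_\eta$ are equi-Lipschitz on the compact set $X$. By the strong law of large numbers, $\J_N\to\J_\eta$ uniformly, almost surely. If $\inf_{V_N}\J_\eta\to0$, every cluster point $F$ of $(\hat E_N)$ then satisfies $\J_\eta(F)=0$, that is, $G_F=0$ on $\supp\bar\eta$. Compactness gives the last assertion.
\end{proof}

The choice $q=\min\{2,d/s\}$ in~\eqref{e.unif} and Markov's inequality give a consequence which we shall use twice. For any estimators $\hat E_N\in X$ and any deterministic $\rho_N\ge N^{-s/d}$,
\begin{equation}\label{e.prob}
\J_N(\hat E_N)\le C\rho_N^2\ \text{ a.s.}\quad\Longrightarrow\quad G_{\hat E_N}(t,x(t))=\OP(\rho_N).
\end{equation}

\subsection{From convergence to a rate}

Estimate~\eqref{e.prob} controls the learned force at the true state. To locate a simulated state, we need to control the force there instead. The difficulty is that the simulation depends on the estimator and could select points where the estimator is poor. The next proposition excludes this: those points form a small set, and only a small set of loads can be in equilibrium on it.

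\begin{proposition}\label{p.rate}
Assume {\rm(A5)}. Then $\bar\eta\ll\Leb$. Moreover, let $\rho_N\to0$ be positive numbers, let $\hat E_N\in X$ depend only on the observations, and let $y_N$ be random vectors such that
\begin{itemize}
\item[(i)] $y_N-x(t)\to0$ in probability;
\item[(ii)] $\nabla_x\hat E_N(t,y_N)-u(t)=\OP(\rho_N)$;
\item[(iii)] $G_{\hat E_N}(t,x(t))=\OP(\rho_N)$.
\end{itemize}
Then $y_N-x(t)=\OP(\rho_N)$.
\end{proposition}

\begin{proof}
\emph{Step 1: nondegeneracy at almost every state.} The flow of $f$ is locally bi-Lipschitz, so the law $\kappa$ of $(t,u(t))$ is absolutely continuous. By~\eqref{e.eq}, the Lipschitz map $\Phi(t,x):=(t,\nabla_xE(t,x))$ pushes $\bar\eta$ forward to $\kappa$. As $\Phi$ maps null sets to null sets, $\bar\eta\ll\Leb$.

By Rademacher's theorem and the area formula, the set where $D\Phi$ does not exist or is singular has a null image. Hence it is $\bar\eta$-null. Almost surely, therefore, $\nabla_x^2E(t,x(t))$ exists and is invertible. There are then positive random variables $c_*,r_*$, independent of the index $N$, such that
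\[
|\nabla_xE(t,y)-u(t)|\ge c_*|y-x(t)|\qquad\text{if }|y-x(t)|\le r_* .
\]
Write $G_N:=G_{\hat E_N}$. In view of (i) and (ii), it remains to prove
\begin{equation}\label{e.goal}
G_N(t,y_N)=\OP(\rho_N).
\end{equation}

\emph{Step 2: the bad states have small volume.} Fix $\delta>0$. Choose a compact set $K$ with $\bar\eta(K)>1-\delta$ on which the density of $\bar\eta$ is at least some $c_K>0$. Choose $\lambda_0$ so that, for large $N$, the residual in (ii) exceeds $\lambda_0\rho_N$ with probability less than $\delta$. Let $K_r$ be the closed $r$-neighborhood of $K$ in $[0,T]\times\R^d$, and set
\[
B_N(r,\lambda):=\{(\tau,y)\in K_r:|G_N(\tau,y)|\ge\lambda\rho_N\}.
\]
The new experiment is independent of $G_N$, and so
\begin{equation}\label{e.bad}
\EE\,\Leb(B_N(r,\lambda))\le\Leb(K_r\setminus K)+c_K^{-1}\,\PP\big(|G_N(t,x(t))|\ge\lambda\rho_N\big).
\end{equation}

\emph{Step 3: the corresponding loads are unlikely.} Define the compact set
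\[
H_N:=\big\{(\tau,v):|v-\nabla_x\hat E_N(\tau,y)|\le\lambda_0\rho_N\text{ for some }(\tau,y)\in B_N(r,\lambda)\big\}.
\]
Suppose that $\rho_N\le r$ and $\lambda>L$. At a fixed time $\tau$, take a maximal $\rho_N$-separated subset of the section of $B_N(r,\lambda)$. The open balls of radius $\rho_N/2$ around its points are disjoint. Since $G_N$ is $2L$-Lipschitz, they lie in the section of $B_N(2r,\lambda-L)$. The section of $H_N$ is covered by the same number of balls of radius $(L+\lambda_0)\rho_N$. Integrating in $\tau$, we get
\[
\Leb(H_N)\le(2L+2\lambda_0)^d\,\Leb(B_N(2r,\lambda-L)).
\]
By absolute continuity there is $C_\delta$ with $\kappa(H)\le\delta+C_\delta\Leb(H)$ for all Borel sets $H$. Also $\Leb(K_{2r}\setminus K)\to0$ as $r\to0$. By~\eqref{e.bad} and (iii), we can thus fix $r$ small and $\lambda$ large so that, for large $N$,
\[
\PP\big((t,u(t))\in H_N\big)=\EE\,\kappa(H_N)\le2\delta.
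\]
The equality holds because $H_N$ depends only on the observations.

For large $N$, the following four events occur together with probability at least $1-5\delta$: $(t,x(t))\in K$; $|y_N-x(t)|\le r$; the residual in (ii) is at most $\lambda_0\rho_N$; and $(t,u(t))\notin H_N$. They imply $(t,y_N)\in K_r\setminus B_N(r,\lambda)$, hence $|G_N(t,y_N)|<\lambda\rho_N$. This proves~\eqref{e.goal}.
\end{proof}

\subsection{A corrected variational problem}

The functional $\J_N$ does not see the regions crossed during jumps. We constrain the energy there by requiring it to reproduce the statistics of the observed paths, as in minimum Kantorovich distance estimation~\cite{BBR}. Let $\Pi^N:=\frac1N\sum_i\delta_{(z^i,x^i)}$, and for $(F,\varepsilon)\in X\times(0,1]$ define
\begin{equation}\label{e.K}
\K_N(F,\varepsilon):=N^{2s/d}\Big(\J_N(F)+\frac1N\sum_{i=1}^N|u^F(0;z^i)-u^i(0)|^2+\varepsilon\Big)+W_1(\Pi^F_\varepsilon,\Pi^N).
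\end{equation}
The sum over the initial loads vanishes under (P0). The functional involves only the data, the function $f$, and the input law $\mu$ chosen by the experimenter. It is continuous, so approximate minimizers can be selected measurably from a fixed countable dense set.

\begin{theorem}\label{t.main}
Let $\K_N(\hat E_N,\hat\varepsilon_N)\le\inf\K_N+1/N$, and let $\hat x_N:=x^{\hat E_N}_{\hat\varepsilon_N}$ be the data-driven evolution. Then:
\begin{itemize}
\item[(a)] $\EE\,\J_\eta(\hat E_N)\le CN^{-\min\{1,2s/d\}}$, and almost surely $\hat\varepsilon_N\le CN^{-2s/d}$ and
\[
W_1(\Pi^{\hat E_N}_{\hat\varepsilon_N},\Pi)\le2W_1(\Pi^N,\Pi)+1/N\to0;
\]
\item[(b)] under {\rm(A4)}, almost surely $\int\|\hat x_N(\cdot;z)-x(\cdot;z)\|_{L^1}\di\mu(z)\to0$;
\item[(c)] under {\rm(A4)} and {\rm(A5)},
\[
\hat x_N(t;z)-x(t;z)=\OP(N^{-s/d}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Test $\K_N$ with $(E,\varepsilon)$ and let $\varepsilon\to0$ along the sequence in (A3). Since $\J_N(E)=0$,
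\begin{equation}\label{e.Kbound}
\K_N(\hat E_N,\hat\varepsilon_N)\le W_1(\Pi,\Pi^N)+1/N\le C.
\end{equation}
Each term in the bracket of~\eqref{e.K} is therefore at most $CN^{-2s/d}$, and~\eqref{e.unif} gives the bound on the force. The bound in $W_1$ follows from~\eqref{e.Kbound} and the triangle inequality. It tends to zero almost surely, because empirical measures on the bounded Polish space $\mathcal S$ converge narrowly almost surely.

(b) Given $\delta>0$, choose a continuous map $\tilde x\colon\supp\mu\to\Gamma$ with $\int\|x(\cdot;z)-\tilde x(z)\|_{L^1}\di\mu<\delta$. The function $(z,y)\mapsto\|y-\tilde x(z)\|_{L^1}$ is bounded and continuous on $\mathcal S$. By (a) and (A4),
\[
\lim_N\int\|\hat x_N(\cdot;z)-\tilde x(z)\|_{L^1}\di\mu=\int\|x(\cdot;z)-\tilde x(z)\|_{L^1}\di\mu<\delta.
\]
The upper limit of the error in (b) is thus at most $2\delta$.

(c) We apply Proposition~\ref{p.rate} with $y_N=\hat x_N(t;z)$ and $\rho_N=N^{-s/d}$. Condition (i) follows from (b) by dominated convergence, and (iii) follows from~\eqref{e.Kbound} and~\eqref{e.prob}. By~\eqref{e.apriori} and the bound on $\hat\varepsilon_N$,
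\[
\nabla_x\hat E_N(t,y_N)-u^{\hat E_N}(t;z)=\OP(\rho_N).
\]
Under (P0) this is (ii). Under (P1), \eqref{e.apriori} also gives $|u^{\hat E_N}(t;z)-u(t;z)|\le C|G_{\hat E_N}(0,x_0)|$, while~\eqref{e.Kbound} gives $\frac1N\sum_i|G_{\hat E_N}(0,x_0^i)|^2\le C\rho_N^2$. Theorem~\ref{t.samp}, applied to the points $x_0^i$ with $q=\min\{2,d/s\}$, yields $G_{\hat E_N}(0,x_0)=\OP(\rho_N)$. So (ii) holds in this case too.
\end{proof}

\begin{remark}
The functional $\K_N$ is not convex, and we make no claim about the cost of minimizing it. The next result needs more information on the true dynamics, but it uses only a quadratic functional and does not require knowledge of $\mu$.
\end{remark}

\subsection{Learning from viscous evolutions}

In this subsection $s>2$, and we use protocol (P0). Initial equilibria are included by taking for $\mu$ the law of $(x_0,\nabla_xE(0,x_0))$. We now observe $x^i_\varepsilon:=x^E_\varepsilon(\cdot;z^i)$ in place of $x^i$, and use the viscous functional of \cite[Section~4.1]{AFH},
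\[
\J_{N,\varepsilon}(F):=\frac1{NT}\sum_{i=1}^N\int_0^T|\nabla_xF(t,x^i_\varepsilon)-u^i+\varepsilon\dot x^i_\varepsilon|^2\di t=\frac1{NT}\sum_{i=1}^N\int_0^T|G_F(t,x^i_\varepsilon)|^2\di t .
\]
The following definition imposes the conditions of Zanini~\cite{Z} along a single evolution.

\begin{definition}\label{d.reg}
Let $F\in X$ and $z=(x_0,u_0)$, and put $b(t,y):=u(t;z)-\nabla_xF(t,y)$. We call $z$ \emph{regular for $F$} if there are times $0=t_0<\dots<t_{m+1}=T$, with $m\ge0$, and continuous branches $\phi_j\colon[t_j,t_{j+1}]\to\R^d$, $0\le j\le m$, such that:
\begin{itemize}
\item[(R1)] $b(t,\phi_j(t))=0$, and $\nabla_x^2F(t,\phi_j(t))$ is positive definite except when $t=t_{j+1}<T$;
\item[(R2)] for $1\le j\le m$, at $p_j:=\phi_{j-1}(t_j)$ the kernel of $\nabla^2_xF(t_j,p_j)$ is spanned by a unit vector $e$ with
\[
\alpha:=e\cdot\partial_tb(t_j,p_j)>0,\qquad\beta:=e\cdot D_y^2b(t_j,p_j)[e,e]>0;
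\]
\item[(R3)] for $0\le j\le m$ there is a solution $w_j$ of $\dot w=b(t_j,w)$ with $w_j(+\infty)=\phi_j(t_j)$. Here $w_0$ is defined on $[0,\infty)$ with $w_0(0)=x_0$, and for $j\ge1$ the solution $w_j$ is defined on $\R$ with $w_j(-\infty)=p_j$.
\end{itemize}
\end{definition}

\begin{theorem}\label{t.visc}
Assume {\rm(A5)}, and let $\mu$-a.e.\ input be regular for $E$. Let $\varepsilon_N,\hat\varepsilon_N,\delta_N$ be arbitrary null sequences in $(0,1]$. Suppose that $\hat E_N\in X$ satisfies
\begin{equation}\label{e.near}
\J_{N,\varepsilon_N}(\hat E_N)\le\delta_N\varepsilon_N,
\end{equation}
and put $\hat x_N:=x^{\hat E_N}_{\hat\varepsilon_N}$. Then {\rm(A4)} holds, $\int\|\hat x_N(\cdot;z)-x(\cdot;z)\|_{L^1}\di\mu\to0$ almost surely, and
\[
\hat x_N(t;z)-x(t;z)=\OP\big(N^{-s/d}+\sqrt{\varepsilon_N}+\sqrt{\hat\varepsilon_N}\big).
\]
\end{theorem}

Every minimizer on $X$ satisfies~\eqref{e.near}. So does every minimizer on $V_N$, for a suitable $\delta_N$, if the $C^1$ distance from $E$ to $V_N$ is $o(\sqrt{\varepsilon_N})$. No uniformity in $z$ is required in Definition~\ref{d.reg}.

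For the proof we need a version of \cite[Theorem~3.7]{Z} in which the energy varies with the viscosity.

\begin{lemma}\label{l.stab}
Let $z$ be regular for $F$, let $F_n\to F$ in $X$ and $\varepsilon_n\to0$, and put $y_n:=x^{F_n}_{\varepsilon_n}(\cdot;z)$. Then, for $0\le j\le m$, $y_n\to\phi_j$ locally uniformly on $(t_j,t_{j+1})$, and the distance from any point $(t_j,w_j(\theta))$ to the graph of $y_n$ tends to zero.
\end{lemma}

\begin{proof}
It is enough to prove the assertions along a subsequence of any given subsequence. If $\tau_n\to\tau$, the rescaled curves $\theta\mapsto y_n(\tau_n+\varepsilon_n\theta)$ are bounded and equi-Lipschitz. Along a subsequence they converge locally uniformly to a solution of the gradient system $\dot w=b(\tau,w)$. Recall that the limit sets of bounded half-orbits of this system consist of zeros of $b(\tau,\cdot)$.

\emph{Step 1: stable branches.} By the implicit function theorem, $\phi_j$ is $C^1$ on $[t_j,t_{j+1})$, and for $j\ge1$ it extends slightly to the left of $t_j$ with positive definite Hessian. On a compact subinterval $I$ of this extended domain there are $c,r_0>0$ with
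\[
(y-\phi_j(t))\cdot b(t,y)\le-c|y-\phi_j(t)|^2\qquad\text{for }|y-\phi_j(t)|\le r_0 .
\]
Thus $h_n:=|y_n-\phi_j|$ satisfies $\varepsilon_n\dot h_n\le-ch_n+o(1)$ a.e.\ on $I$ while $h_n\le r_0$, with $o(1)$ uniform. Convergence on $(t_j,t_{j+1})$ will therefore follow once we find times
\begin{equation}\label{e.entry}
\tau_n\to t_j\quad\text{with}\quad y_n(\tau_n)\to\phi_j(t_j).
\end{equation}
For $j=0$ we have $y_n(\varepsilon_n\theta)\to w_0(\theta)$, and a diagonal argument gives~\eqref{e.entry}. We continue by induction on $j$.

\emph{Step 2: the fold.} Suppose that $b(t_j+\tau,p_j+\xi e+y')=0$, with $\tau\ge0$, $y'\perp e$, and $(\tau,\xi,y')$ small. In the Taylor expansion of this equation, the component orthogonal to $e$ gives $|y'|\le C(\tau+\xi^2)$. The component along $e$ then reads
\[
\alpha\tau+\tfrac12\beta\xi^2+o(\tau+\xi^2)=0.
\]
Hence, for a small closed ball $B$ centered at $p_j$ and a small $r>0$, the only zero of $b$ in $[t_j,t_j+r]\times B$ is $(t_j,p_j)$.

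Furthermore, up to time shifts, $w_j$ is the only nonconstant solution of $\dot w=b(t_j,w)$ with $w(-\infty)=p_j$; see \cite[Lemma~2.5]{Z}. Indeed, the nonzero eigenvalues of $D_yb(t_j,p_j)$ are negative, so for very negative times any such solution lies on a fixed local center manifold. This is a curve on which $\dot\xi=\frac12\beta\xi^2+o(\xi^2)$, and only its side $\xi>0$ issues from $p_j$.

\emph{Step 3: the jump.} By the induction hypothesis there are $\tau_n'\to t_j$ with $y_n(\tau_n')\to p_j$. Let $\tau_n''$ be the first later time at which $y_n\in\partial B$, or $T$ if there is none. Then $\tau_n''\to t_j$. Otherwise, rescaling around a time $\tau$ slightly larger than $t_j$ would give an entire solution of $\dot w=b(\tau,w)$ in $B$, where $b(\tau,\cdot)$ has no zero.

Rescaling around $\tau_n''$ gives an entire solution $w$ of $\dot w=b(t_j,w)$ with $w(0)\in\partial B$. Since $w$ cannot take the equilibrium value $p_j$, we have $(\tau_n''-\tau_n')/\varepsilon_n\to\infty$. So $w(\theta)\in B$ for all $\theta\le0$, and $w(-\infty)=p_j$. By Step~2, $w$ is a shift of $w_j$. This proves the assertion on $w_j$. As $w(+\infty)=\phi_j(t_j)$, a diagonal argument gives~\eqref{e.entry}.
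\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.visc}]
Lemma~\ref{l.stab} with $F_n=E$ shows that, for $\mu$-a.e.\ $z$, the solutions $x^E_\varepsilon(\cdot;z)$ converge to the curve $x(\cdot;z)$ formed by the branches $\phi_j$. This gives (A4).

\emph{Step 1: the force is learned along the jumps.} Let $\omega_N(F,z):=\max_t|G_F(t,x^E_{\varepsilon_N}(t;z))|$. The function being maximized is bounded and $C/\varepsilon_N$-Lipschitz in $t$. It is therefore at least $\omega_N/2$ on an interval of length $c\,\varepsilon_N\omega_N$. By~\eqref{e.near},
\[
\frac1N\sum_{i=1}^N\omega_N(\hat E_N,z^i)^3\le\frac C{\varepsilon_N}\J_{N,\varepsilon_N}(\hat E_N)\le C\delta_N .
\]
The functions $\omega_N^3$ are bounded and Lipschitz in $F$, uniformly in $N$ and $z$. Apply Hoeffding's inequality on finite nets of $X$, and then the Borel--Cantelli lemma. Almost surely, the difference between the empirical mean of $\omega_N(F,\cdot)^3$ and its $\mu$-mean tends to zero uniformly in $F$. Hence
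\begin{equation}\label{e.omega}
\int\omega_N(\hat E_N,z)^3\di\mu(z)\to0\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: every limit energy has the true evolutions.} Fix a sample for which~\eqref{e.omega} holds. From any subsequence extract a further one along which $\hat E_N\to F\in X$ and $\omega_N(\hat E_N,z)\to0$ for $\mu$-a.e.\ $z$. By Lemma~\ref{l.stab} for the energy $E$, for $\mu$-a.e.\ $z$ the field $G_F$ vanishes on the graphs of the branches $\phi_j$ and at all points $(t_j,w_j(\theta))$. In particular, $G_F=0$ holds $\bar\eta$-a.e.

The derivative of a $C^1$ map vanishes $\Leb$-a.e.\ on its zero set. We apply this fact to $G_F\in C^2$ and then to its space-time derivative $DG_F$. Since $\bar\eta\ll\Leb$, both $DG_F$ and $D^2G_F$ vanish $\bar\eta$-a.e. By Fubini's theorem and continuity, for $\mu$-a.e.\ $z$ they vanish on the whole graphs of the $\phi_j$, including the fold points.

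It follows that the same times, branches, and transitions satisfy (R1)--(R3) for $F$. Lemma~\ref{l.stab}, now applied to $\hat E_N\to F$, gives $\hat x_N(t;z)\to x(t;z)$ for a.e.\ $(t,z)$. By dominated convergence and the arbitrariness of the subsequence, the mean $L^1$ error tends to zero.

\emph{Step 3: the rate.} Proposition~\ref{p.rate}, with the constant estimator $E$, and~\eqref{e.apriori} give $x^E_{\varepsilon_N}(t;z)-x(t;z)=\OP(\sqrt{\varepsilon_N})$. The constant in Theorem~\ref{t.samp} does not depend on the measure. The proof of~\eqref{e.prob} therefore applies to the viscous observations, and yields
\[
G_{\hat E_N}(t,x^E_{\varepsilon_N}(t;z))=\OP(N^{-s/d}+\sqrt{\varepsilon_N}).
\]
By Lipschitz continuity the same bound holds at $x(t;z)$. Finally, $\nabla_x\hat E_N(t,\hat x_N(t;z))-u(t)=\OP(\sqrt{\hat\varepsilon_N})$ by~\eqref{e.apriori}. A second application of Proposition~\ref{p.rate} finishes the proof.
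\end{proof}

\section{Lower bounds and one-dimensional models}

In this section $f\equiv0$, and $M,R$ are sufficiently large in terms of $d$, $s$, and $T$.

\subsection{Optimality of the rates}

We adapt the usual constructions with randomly signed bumps; see \cite[Chapter~3]{GKKW} and, for noiseless data, \cite{KK}. Our energies satisfy $E(0,x)=\frac12|x|^2$ and we take $x_0=u_0$, so the result applies to both protocols. Estimators are allowed to know $\mu$.

\begin{theorem}\label{t.lower}
The following holds, with energies and input laws satisfying {\rm(A1)--(A5)}.
\begin{itemize}
\item[(a)] There is $c>0$ such that for every $N$ there is an input law for which every estimator $\hat v_N(t,x)$ of the force satisfies
\[
\sup_{E}\ \EE\int|\hat v_N-\nabla_xE|^2\di\bar\eta\ge cN^{-\min\{1,2s/d\}}.
\]
\item[(b)] Let $u_0$ be uniform on $[0,1]^d$, and let $0<\rho_N=o(N^{-s/d})$. For every sequence of predictors $\hat x_N(t;z)$ there is an energy $E$, independent of $N$, for which $\hat x_N(t;z)-x(t;z)$ is not $\OP(\rho_N)$.
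\end{itemize}
\end{theorem}

\begin{proof}
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $|\nabla\varphi|\ge1$ on a set of measure at least $1/2$. Divide the unit cube into $n^d$ cells, indexed by $j\in\{0,\dots,n-1\}^d$. For signs $\sigma=(\sigma_j)$, put
\[
\varphi_{n,\sigma}(y):=c_0n^{-s-1}\sum_j\sigma_j\varphi(ny-j).
\]
For a small $c_0>0$ independent of $n$, we have $\|\varphi_{n,\sigma}\|_{W^{s+1,\infty}}\le1$ and $|\nabla^2\varphi_{n,\sigma}|\le1/2$. All energies below are uniformly convex. By~\eqref{e.apriori}, their viscous solutions converge to the unique solution of~\eqref{e.eq}.

(a) Let $E=\frac12|x|^2+\frac tT\varphi_{n,\sigma}(x)$, with independent uniform signs. Let $u_0$ be uniform on $[0,1]^d$ with probability $p$, and uniform on $[-1,0]^d$ otherwise. We use the two choices
\[
(n,p)=(\lceil(2N)^{1/d}\rceil,1)\qquad\text{and}\qquad(n,p)=(1,1/(2N)).
\]
If only one bump is kept, $\nabla_xE(t,\cdot)$ is a bijection of $\R^d$ equal to the identity outside that cell. Hence $\nabla_xE(t,\cdot)$ maps each cell onto itself. In particular, $x(t)$ has density $p\det\nabla^2_xE\ge2^{-d}p$ on the unit cube.

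A given cell contains no observed load with probability at least $1-Npn^{-d}\ge1/2$. On that event the data do not depend on its sign. Average over this sign, using $\frac12(|v-w|^2+|v+w|^2)\ge|w|^2$. The cell contributes at least $cpn^{-2s-d}$ to the mean error. Summing over the cells gives $cpn^{-2s}$. The two choices of $(n,p)$ yield $cN^{-2s/d}$ and $c/N$.

(b) Choose an increasing sequence $N_k$ with $\rho_{N_k}\le4^{-k}N_k^{-s/d}$, and put $n_k:=\lceil(2N_k)^{1/d}\rceil$. With independent uniform signs, let $E(t,\cdot)$ be the Legendre transform of
\[
\Psi(t,v):=\tfrac12|v|^2+\frac tT\sum_{k\ge1}2^{-k}\varphi_{n_k,\sigma^k}(v).
\]
Then $\nabla_xE(t,\cdot)$ is the inverse of $\nabla_v\Psi(t,\cdot)$, we have $\partial_tE=-\partial_t\Psi(t,\nabla_xE)$, and $E=\frac12|x|^2$ outside the unit cube. The inverse function theorem in H\"older spaces gives $E\in X$. The evolution is $x(t)=\nabla_v\Psi(t,u_0)$.

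Take $N=N_k$, and let $j$ index the cell of side $1/n_k$ containing the new load $u_0$. With probability at least $1/8$, this cell contains no observed load, $t\ge T/2$, and $|\nabla\varphi(n_ku_0-j)|\ge1$. On this event, reversing $\sigma^k_j$ leaves the data unchanged and moves $x(t)$ by at least $c_02^{-k}n_k^{-s}$. Thus
\[
\PP\big(|\hat x_{N_k}(t;z)-x(t;z)|\ge c_02^{-k-1}n_k^{-s}\big)
\]
has average at least $1/16$ over the signs. By the reverse Fatou lemma, its upper limit in $k$ is at least $1/16$ for some fixed choice of signs. Since $2^{-k}n_k^{-s}/\rho_{N_k}\to\infty$, the assertion follows.
\end{proof}

\subsection{A bistable spring}

We take $d=1$ and protocol (P1). We prescribe the forces on $[-3,3]$, where the trajectories remain, and extend the energies to elements of $X$ by a cutoff. The first example shows that minimizing $\J_N$ is not enough for prediction, even when all inputs are regular.

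\begin{proposition}\label{p.fail}
Let $T=5$ and $\partial_xE=x^3-3x-t$, and let $x_0$ be uniform on $[-2,-3/2]$. There is $F\in X$ such that $\J_\eta(F)=0$ and $\J_N(F)=0$ for every $N$, but
\[
\|x^F_\varepsilon(\cdot;z)-x(\cdot;z)\|_{L^1}\ge2\qquad\text{for all }\varepsilon\in(0,1]\text{ and }z\in\supp\mu.
\]
\end{proposition}

\begin{proof}
Here $u_0\in[-2,9/8]$. Each pair $(x_0,u_0)$ is regular for $E$, with one jump from $-1$ to $2$ at time $2-u_0\le4$. By Lemma~\ref{l.stab}, no evolution visits $(-1,2)$, and $x(t)\ge2$ for $t>4$.

Let $F(t,x):=E(t,x)+h(x)$, where $h\in C_c^\infty((-1,2))$ and $h'(0)=7$. The two forces agree on all evolutions and all initial states. At $x=0$ the simulated velocity is $(u_0+t-7)/\varepsilon<0$. Hence $x^F_\varepsilon<0$ on $[0,5]$, and the error exceeds $2$ on $(4,5)$.
\end{proof}

The second example shows that the convergence in Theorem~\ref{t.main}(b) and (c) cannot be uniform in $E$, for any method.

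\begin{proposition}\label{p.nonunif}
Let $x_0$ be uniform on $[0,1]$. For every $N$ and every predictor $\hat x_N$, there is a smooth energy satisfying {\rm(A1)--(A5)} for which $\EE\|\hat x_N(\cdot;z)-x(\cdot;z)\|_{L^1}\ge T/2$.
\end{proposition}

\begin{proof}
Let $\chi$ be smooth, positive on $(0,1)$, and zero elsewhere. Put
\[
\partial_xE=x^3-3x+tg(x),\qquad g(x):=c_N\sum_{j=0}^{2N-1}\sigma_j\chi(2Nx-j),
\]
with $c_N>0$ so small that $E\in X$ for all signs. For $x_0\in(0,1)$, the equation $y^3-3y=u_0$ has the roots $x_-<-1$, $x_0$, and $x_+>1$.

Suppose that $g(x_0)<0$. The field $u_0-\partial_xE(t,\cdot)$ is nonnegative at $x_0$ for all $t$, and positive on $[x_0,1]$ for all small $t>0$. So $x^E_\varepsilon$ never falls below $x_0$, and it passes $1$ at a time tending to zero with $\varepsilon$. Beyond $1$ the equation is autonomous and attracts it to $x_+$. Hence $x(t)=x_+$ for $t>0$. In the same way, $g(x_0)>0$ gives $x(t)=x_-$.

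The data therefore depend only on the signs of the cells containing an observed input. The new input lies in a different cell with probability at least $1/2$. Averaging over the signs and using $x_+-x_->2$ gives the bound.
\end{proof}

\subsection{The nonlinear-elastic rod}

In the discretized rod of \cite[Section~5]{AFH}, the energy is $\sum_{j=0}^{d}a(y_{j+1}-y_j)$. Here $(y_1,\dots,y_d)=x$, the boundary values $y_0,y_{d+1}$ are prescribed functions of time, and only the potential $a$ is unknown. The true potential and the competitors lie in a ball of $W^{2,\infty}(I)$, where the compact interval $I$ contains all strains that occur. We regard $\J_N$ and $\J_\eta$ as functionals of the potential. For this model a standard entropy argument gives an exponent independent of $d$.

\begin{proposition}
Suppose that the observed evolutions of the rod are independent and identically distributed. Every minimizer $\hat a_N$ of $\J_N$ on a deterministic subset $V_N$ of the above ball satisfies
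\[
\EE\,\J_\eta(\hat a_N)\le C\inf_{V_N}\J_\eta+C/N,
\]
where $C$ depends only on $d$, $I$, and the radius of the ball.
\end{proposition}

\begin{proof}
Fix $t$, let $\nu$ be the law of $x(t)$, and let $\nu_N$ be its empirical measure. As $F$ ranges over the rod energies, the functions $g=|G_F(t,\cdot)|$ are bounded on $\supp\nu$ by a constant $A$. Put $\gamma_k:=A2^{-k}$. A Lipschitz ball on $I$ has uniform $\gamma$-nets with at most $e^{C/\gamma}$ elements~\cite{KT}. Hence our functions have a $\gamma_k$-net with at most $e^{C2^k}$ elements.

If $\tilde g$ in the net approximates $g$, the set $S:=\{\tilde g>2\gamma_k\}$ contains $\{g>3\gamma_k\}$ and is contained in $\{g>\gamma_k\}$. By~\eqref{e.bin}, $\EE\exp(N\nu(S)/2-N\nu_N(S))\le1$. Summing over the net and using Jensen's inequality, we find
\[
\EE\sup_g\big(\nu(g>3\gamma_k)-2\nu_N(g>\gamma_k)\big)\le C2^k/N .
\]
Multiply by $\gamma_k^2$, sum over $k$ as in~\eqref{e.layer}, and average in time. This gives $\EE\sup(\J_\eta-C\J_N)\le C/N$, and the claim follows as in Theorem~\ref{t.force}.
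\end{proof}

\end{document}
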